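# ONE NEURON PER TOKEN: A RANK LAW FOR TRAINING DEPTH-SCALED TRANSFORMERS WITH NONLINEAR LOW-RANK BRANCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonlinear low-rank branch at the input of each block (ResLorB) improves Transformer pretraining, even though feed-forward layers already compute features of the same kind. We prove that the branch changes what gradient flow can learn, and we determine the required rank up to a constant factor. We study Pre-Norm softmax Transformers of fixed width and depth $L$, with analytic activations and residual multiplier $L^{-\alpha}$, $1/2<\alpha\le1$. Tokens are isometrically embedded unit vectors with additive position codes. Training uses the population square loss and starts from random weights with zero prediction. With rank $r\ge1$ and a sufficiently large constant readout scale, gradient flow comes within any given tolerance of the best sum of $r$-token interactions in a time independent of $L$. This holds for every data distribution with bounded labels. Conversely, when the task is to predict the orientation of $d$ random tokens in $\mathbb R^d$, the risk remains near its initial value until time $L^{(\alpha-1/2)(\lfloor d/(2r+4)\rfloor-1)-o(1)}$. The case $r=0$ is the standard Transformer, with any fixed number of heads and feed-forward neurons. Thus rank $\Theta(d)$ is necessary and sufficient to learn this task in depth-independent time. We also show that the underlying plateau generically has order $\Theta(1+d/(r+1))$ at sufficient depth.

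## 1 INTRODUCTION

Very deep Transformers are usually stabilized by making each block write only a small update to the residual stream. Multiplying all $L$ blocks by $L^{-\alpha}$ is a principled way to do so, and $\alpha=1$ allows hyperparameters to transfer across depth (Bordelon et al., 2024; Dey et al., 2025). Such scalings aim for training behavior that does not deteriorate as layers are added.

A separate line of work changes how blocks access the stream. ResLorB (Anonymous, 2027) lets each block read $z+W_2\sigma(W_1z)$ in place of $z$, where the branch has $r$ hidden neurons and is never written back. Its authors report that this outperforms an additional layer, a branch after the block, and a zero-initialized branch. Their theorem compares one linear attention layer with and without the branch. That baseline has no feed-forward network (FFN), and an FFN placed before attention could supply the same features. It therefore remains unclear what the branch adds to a complete deep Transformer, and how large its rank should be.

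In this work, we answer both questions for depth-scaled models, through optimization. An FFN feature reaches later attention keys only through the stream, where it is scaled down. A branch feature reaches the keys at full strength and leaves the stream untouched. This matters because of the softmax normalizer. When a key contains $r$ nonlinear neurons, the normalizer generates their joint cumulants, and these span all interactions among $r$ tokens. With linear keys, some of these interactions arise only as products of many small writes, which creates a plateau that lengthens with depth.

In the setting of Section 3, we prove the following.

1. **Rank $r$ suffices for $r$ tokens.** Heads with a rank-$r$ branch span all $r$-token interactions. With a large constant readout scale, gradient flow on all block weights learns them in a time independent of depth (Theorems 1 and 2).
2. **Linear rank is necessary.** On an explicit $d$-token task with $d\ge4r+8$, the training time is at least $L^{\Omega(d/(r+1))}$. This includes standard Transformers of any fixed size per block. The order of the plateau is tight up to a constant factor (Theorems 3 and 4).
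3. **The keys are what matter.** For large $d$, polynomial lower bounds persist with nonlinear queries and values, post-block branches, Hyper-Connections with identity residual mixing, and zero-initialized branches (Theorem 7). Under a growing readout scale, a separation also holds for stochastic optimizers with bounded steps (Theorem 8).

## 2 RELATED WORK

**Residual Connections and Low-Rank Branches.** Hyper-Connections (Zhu et al., 2025) and mHC (Xie et al., 2025) maintain several streams, while NOBLE (Smith, 2026) and Nexusformer (Zhao et al., 2026) make projections nonlinear. Sun et al. (2025) and Anonymous (2027) prove representational benefits of nonlinear features before linear attention. Kim & Suzuki (2024) analyze the training of such features in a shallow model. To our knowledge, no earlier result separates a read-only branch from a deep softmax Transformer with FFNs.

**Training Deep Transformers.** For $\alpha>1/2$, a randomly initialized residual network tends to the identity (Marion et al., 2022), and Yang et al. (2024) argue that this reduces feature diversity. Gao et al. (2024) obtain mean-field global convergence under universality and convergence assumptions. Closest to our work, Barboni et al. (2026) relate the attention tangent kernel to linear independence of log-sum-exp functions. They prove convergence on generic finite training sets from a small initial loss; see also Herty & Liu (2026). We show that this nondegeneracy fails to high order at the population level, even with FFNs, and we identify the branch rank that restores it.

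**Interactions and Plateaus.** Sanford et al. (2023) prove size lower bounds for three-token interactions in one attention layer. With enough standard heads, one layer computes every Boolean function (Rajaraman et al., 2026). Our obstruction concerns high-dimensional tokens and holds for any number of heads. The order of our plateau is analogous to the information exponent (Ben Arous et al., 2021) and leap complexity (Abbe et al., 2023).

Two of our tools are adapted from earlier work. Theorem 2 uses the linearization and comparator arguments of Chizat et al. (2019) and Cao & Gu (2019). Lemma 13 is a discrete sewing argument in the style of Davie (2008) and Bayer et al. (2023).

## 3 PRELIMINARIES

### 3.1 Transformers with Low-Rank Branches

The input is $X=(x_1,\dots,x_n)\in\mathcal X=(\mathbb S^{d-1})^n$ with $d\ge2$. Token $i$ is embedded as $z_i^0=Ex_i+p_i\in\mathbb R^D$, where $E^\top E=I_d$. The position codes $p_1,\dots,p_n$ are distinct, have equal norms and are orthogonal to the range of $E$. Some $p_0$ in their span satisfies $\langle p_0,p_i\rangle=1$ for all $i\ge1$. A unit readout vector $e$ is orthogonal to the codes and to the range of $E$. One-hot codes qualify. So do the codes $(1,\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$, which need only $D\ge d+4$.

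Starting from $Z_0=(z_1^0,\dots,z_n^0)$, the network computes

$$Z_{l+1}=Z_l+\gamma F_l(Z_l;\theta_l),\qquad 0\le l<L,\qquad \gamma=L^{-\alpha},\quad \tfrac12<\alpha\le1. \tag{1}$$

Here $L$ is even, and attention and FFN blocks alternate, beginning with attention. Each block has its own branch and reads

$$\tilde z_i=\operatorname{Norm}\big(z_i+W_2\sigma(W_1z_i)\big),\qquad \operatorname{Norm}(z)=\frac{z}{\sqrt{\mu+\|z\|^2/D}},$$

where $W_1,W_2^\top\in\mathbb R^{r\times D}$ and $\mu>0$. The two block types are

$$\operatorname{Attn}(Z)_i=\sum_{h=1}^HW_O^h\sum_{j\le i}\operatorname{softmax}_j\big(\langle W_Q^h\tilde z_i,W_K^h\tilde z_j\rangle\big)W_V^h\tilde z_j,\qquad \operatorname{FFN}(Z)_i=W_{\rm out}\sigma(W_{\rm in}\tilde z_i).$$

The activation $\sigma$ is real analytic and not a polynomial, for example SiLU or GELU. The case $r=0$ is the standard Transformer. All sizes other than $L$ are arbitrary but fixed.

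### 3.2 Training

The initial weights $\theta_l^0$ are independent. For each block type, their law is fixed, compactly supported, and invariant under changing the sign of the output matrices. The attention-block weights other than the output matrices have a joint density. Truncated Gaussians satisfy these conditions.

As in Chizat et al. (2019), the prediction is centered at initialization:

$$f_\theta(X)=\beta\,\big\langle e,\ z_{L,n}(X;\theta)-z_{L,n}(X;\theta^0)\big\rangle .$$

Here $z_{L,n}$ is the last token of $Z_L$, and $\beta\ge1$ is the readout scale. The subtracted term vanishes if the output weights that write to $e$ start at zero.

For labels $|y|\le1$, let $R(\theta)=\mathbb E(f_\theta(X)-y)^2$. All block weights follow

$$\dot\theta=-(\beta^2\gamma^2L)^{-1}\nabla R(\theta). \tag{2}$$

This learning rate keeps the tangent kernel of order one. For $\alpha=\beta=1$, it is the usual rate $L$. We write

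$$\ell=\log_2(2L),\qquad \varepsilon=\gamma\sqrt L\,\ell^{3/2}=L^{1/2-\alpha+o(1)}.$$

Constants $c,C,L_0$ may depend on the fixed architecture, the initialization law, the data distribution and any stated tolerance. They never depend on $L$ or $\beta$.

In the **orientation task**, $n\ge d$, the tokens are independent and uniform on the sphere, and

$$y=\operatorname{sign}\det(x_1,\dots,x_d).$$

## 4 OUR RESULTS

### 4.1 From Linear Keys to $r$-Token Interactions

We compare three closed linear subspaces of $C(\mathcal X)$.

- $\mathcal B_r$ is the closed span of the functions that depend on at most $r$ tokens.
- $\mathcal A_k$ is the closed span of the functions that depend only on $(P_Vx_1,\dots,P_Vx_n)$, where $P_V$ projects onto some subspace $V\subseteq\mathbb R^d$ of dimension at most $k$.
- $\mathcal H_r$ is the closed span of the output coordinates, at position $n$, of single heads with a rank-$r$ branch applied to $Z_0$.

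**Theorem 1.** *For $r\ge1$, we have $\mathcal B_r\subseteq\mathcal H_r\subseteq\mathcal A_{2r+3}$. For standard heads, $\mathcal H_0\subseteq\mathcal A_3$.*

The proof is in Appendix A. A function of fewer than $d$ common projections is unchanged by some reflection, whereas every reflection flips the orientation. Hence, for $d\ge4$, no sum of standard heads correlates with the orientation at all.

### 4.2 Theoretical Analysis of Training

Let $R_r^*=\inf_{g\in\mathcal B_r}\mathbb E(g(X)-y)^2$. This is the Bayes risk when $r\ge n$. For the orientation task, it is zero when $r\ge d$.

**Theorem 2.** *Let $r\ge1$, and fix any distribution of $(X,y)$ with $|y|\le1$.*

*(a) For every $\delta>0$ there are $T,\beta_0,L_0$ such that, for all $L\ge L_0$ and $\beta\ge\beta_0$, with probability at least $1-C/L$,*

$$R(\theta(T))\le R_r^*+\delta .$$

*(b) If $R_r^*<\mathbb Ey^2$, then for all $L\ge L_0$ and every $\beta\ge1$, with probability at least $1-C/L$, we have $R(\theta(1))\le\mathbb Ey^2-c$.*

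Part (b) shows that leaving the initial risk does not require a large readout scale. The next theorem shows that no readout scale compensates for a small rank.

**Theorem 3.** *Consider the orientation task. Let $r\ge0$ and $k=\lfloor d/(2r+4)\rfloor+1$. For $L\ge L_0$, with probability at least $1-1/L$ and for every $\beta\ge1$,*

$$R(\theta(t))\ge1-\varepsilon^k\qquad\text{for all}\quad t\le c\,\gamma^2L\,\varepsilon^{-k}=L^{(\alpha-1/2)(k-2)-o(1)}.$$

For example, take $\alpha=1$ and $d=64$. A standard Transformer needs time at least $L^{7.5-o(1)}$, whatever its fixed width, number of heads and FFN size. A rank-64 branch reduces this to $O(1)$.

The plateau arises because the correlation

$$\Gamma_\theta(\gamma)=\mathbb E\big[y\,\langle e,z_{L,n}\rangle\big],$$

viewed as a function of the multiplier $\gamma$ at fixed $L$, vanishes to high order at $\gamma=0$. Denote this order by $\kappa(\theta)$.

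**Theorem 4.** *Consider the orientation task. Let $J=\lceil d/\max(r,1)\rceil$ and $L\ge2J$. For Lebesgue-almost every $\theta$,*

$$\frac d{2r+4}<\kappa(\theta)\le J+1 .$$

*The lower bound holds for every $\theta$ and every $L$.*

Theorems 2 and 3 together determine the required rank.

**Corollary 5.** *For gradient flow to reach risk $1/2$ on the orientation task in a time bounded independently of $L$, with high probability and for a suitable readout scale, $r\ge d$ is sufficient and $r>d/4-2$ is necessary.*

### 4.3 Extensions

The lower bound depends on the architecture through a single number.

**Definition 6.** A block has *key dimension at most $m$* if, for every choice of weights, each output coordinate is a finite sum of terms

$$G\Big(z_i,\ z_j,\ \sum_{a=1}^n\psi_a(z_i,z_a)\Big) \tag{3}$$

with the following properties. The $\psi_a$ are smooth and vector-valued, and $G$ is smooth near its arguments. For every $z$ and $\xi$, there is one subspace $V\subseteq\mathbb R^d$ with $\dim V\le m$ such that all the functions $x\mapsto\langle\xi,\psi_a(z,Ex+p_a)\rangle$ on the sphere depend only on $P_Vx$.

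Table 1: Key dimensions, proved in Lemma 10. Each of the last four rows modifies the second row.

| Block | Key dimension at most |
|---|---|
| Any smooth tokenwise map | $0$ |
| Attention with a rank-$r$ input branch | $2r+1$ |
| With arbitrary smooth tokenwise queries, values and output gates | $2r+1$ |
| With Sandwich-Norm or a post-block branch of any rank | $2r+2H$ |
| With $s$ dynamic mHC streams and $H^{res}=I$ | $2r+1+s$ |
| With rotary encoding on $s$ key coordinates per head | $2r+1+s$ |

**Theorem 7.** *Consider the orientation task.*

*(a) Let (1) be built from finitely many fixed block types, each real analytic in $(Z,\theta)$ and of key dimension at most $m$. Let the blocks be initialized independently from fixed compactly supported laws with $\mathbb EF_l(Z;\theta_l^0)=0$ for all $Z$. Then Theorem 3 holds with $k=\lfloor d/(m+3)\rfloor+1$.*

*(b) In the model of Section 3 with any rank $r$, initialize every $W_2$ at zero instead. Let $k_0=\lfloor d/4\rfloor+1$. For $L\ge L_0$, with probability at least $1-1/L$ and for every $\beta\ge1$, we have $R(\theta(t))\ge1-\varepsilon^{k_0}$ for all $t\le c\gamma^2L\varepsilon^{2-k_0}=L^{(\alpha-1/2)(k_0-4)-o(1)}$.*

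We can also compare stochastic optimizers when the readout scale grows with depth. Say that an algorithm has *bounded steps* if each step moves each $\theta_l$ by at most $1/(\beta\gamma L)$. This is the scale at which one step can change the prediction by a constant.

**Theorem 8.** *Let $\beta=1/\varepsilon$.*

*(a) In the setting of Theorem 2, for every $\delta>0$ there is an $N$ independent of $L$ with the following property. For $L\ge L_0$, with probability at least $1-C/L$ over the initialization, $N$ steps of online SGD with batch size one and a suitable step size are bounded steps, and the average expected risk of the iterates is at most $R_r^*+\delta$.*

*(b) In the setting of Theorem 7(a) with $k\ge2$ and $L\ge L_0$, with probability at least $1-1/L$, every algorithm with bounded steps needs at least $c\,\varepsilon^{-(1-1/k)}$ steps to reach risk $1/2$.*

## 5 COMPARISON WITH REPORTED ABLATIONS

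We run no experiments, and the models of Anonymous (2027) lie outside our assumptions. Three of their findings nevertheless have counterparts above.

**Branch Placement.** They find the pre-block branch better than the post-block one. In Table 1, the rank of a post-block branch does not enter the bound.

**Initialization.** They find zero initialization worse than random initialization. By Theorem 7(b), a zero-initialized branch of any rank retains a long plateau when $d$ is large.

**Compatibility.** They find that the gains persist on top of mHC. With identity residual mixing, $s$ streams add at most $s$ to the key dimension, although they multiply the state size by $s$.

## 6 CONCLUSIONS

In the depth-scaled Transformers studied here, a read-only branch supplies nonlinear keys while the network is still close to the identity. Each branch neuron adds one token to the interactions that are guaranteed to be learnable in depth-independent time. The orientation task shows that this rate is optimal up to a constant factor, and that no fixed increase in width, heads or FFN size replaces the branch.

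# APPENDIX

## A PROOF OF THEOREM 1

We begin with three lemmas about the spaces $\mathcal A_k$.

**Lemma 9.** *(i) $\mathcal A_j\cdot\mathcal A_k\subseteq\mathcal A_{j+k}$. (ii) Every continuous function of one token lies in $\mathcal A_1$. (iii) In the orientation task, $\mathbb E[yg(X)]=0$ for all $g\in\mathcal A_{d-1}$.*

*Proof.* For (i), add the two subspaces and pass to uniform limits. For (ii), the functions $\exp\langle w,x\rangle$ have dense span by the Stone–Weierstrass theorem.

For (iii), let $g$ depend only on the projections onto a proper subspace $V$, and let $Q$ be a reflection that fixes $V$ pointwise. Applying $Q$ to all tokens preserves $g$ and the law of $X$, but changes the sign of $y$. Hence $\mathbb E[yg]=0$, and this extends to the closed span. □

**Lemma 10.** *The bounds in Table 1 hold.*

*Proof.* A tokenwise map has the form (3) with $\psi_a=0$.

For attention, let $V_0$ be spanned by the images under $E^\top$ of the rows of $W_1$ and the columns of $W_2$. Then $\dim V_0\le2r$. For $z=Ex+p_a$, the norm $\|z\|$ is constant, and

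$$\|z+W_2\sigma(W_1z)\|^2=\|z\|^2+2\langle W_2^\top z,\sigma(W_1z)\rangle+\|W_2\sigma(W_1z)\|^2 .$$

Thus any linear form $\langle w,\tilde z\rangle$ depends only on the projection of $x$ onto $V_0+\mathbb RE^\top w$.

An output coordinate is a sum of terms $\exp(s_{ij})\langle v,\tilde z_j\rangle/\sum_{a\le i}\exp(s_{ia})$, where $s_{ia}$ is the score of one head. Take $\psi_a=\mathbf 1_{a\le i}\exp(s_{ia})$. For a fixed query token, $s_{ia}$ is a linear form in $\tilde z_a$, and the form is the same for all $a$. This gives $m\le2r+1$. The argument does not use how the query is computed, and values and output gates enter only through $G$.

A smooth map applied after attention is a function of $\sum_a\psi_a$, where

$$\psi_a=\mathbf 1_{a\le i}\big(\exp(s^h_{ia}),\ \exp(s^h_{ia})\tilde z_a\big)_{h\le H}.$$

Pairing with $\xi$ involves two linear forms of $\tilde z_a$ per head, so $m\le2r+2H$.

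For mHC, the embedded token consists of $s$ copies of $z$. The $s$ read gates depend on $s$ linear forms of $x$, and the block reads their sum times $z$. This adds at most $s$ dimensions. The write gates enter only through $G$. Finally, rotary encoding adds at most one linear form per rotated key coordinate. □

**Lemma 11.** *For a block of key dimension at most $m$, every partial derivative in $Z$ of order $q\ge0$ of an output coordinate, evaluated at $Z_0(X)$, lies in $\mathcal A_{m+2+q}$.*

*Proof.* Consider one term (3), and write $\Psi=\sum_a\psi_a(z_i,z_a)$. By induction on $q$, its derivative is a finite sum of terms

$$G'(z_i,z_j,\Psi)\,g(z_i,z_{a_1},\dots,z_{a_q})$$

with $G'$ and $g$ smooth. Indeed, differentiating $\Psi$ introduces at most one new token into each summand.

By Stone–Weierstrass, such a term is a uniform limit of linear combinations of products

$$g_1(x_i)\,g_2(x_j)\,g_3(x_{a_1})\cdots g_{q+2}(x_{a_q})\,\exp\langle\xi,\Psi\rangle .$$

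Choose a finite partition of unity $\{\chi_w\}$ on the sphere, with $\chi_w$ supported near the point $w$. As the supports shrink,

$$\sum_w\chi_w(x_i)\exp\Big(\sum_a\big\langle\xi,\psi_a(Ew+p_i,z_a^0)\big\rangle\Big)\longrightarrow\exp\langle\xi,\Psi\rangle$$

uniformly. Each exponential on the left lies in $\mathcal A_m$ by Definition 6. Absorb $\chi_w$ into $g_1$ and apply Lemma 9(i) and (ii). □

*Proof of Theorem 1.* The upper inclusions follow from Lemma 10 and Lemma 11 with $q=0$. It remains to show that $\mathcal B_r\subseteq\mathcal H_r$.

**The normalizer.** Let $\mathcal T=\{Ex+p_i:x\in\mathbb S^{d-1},\,1\le i\le n\}$, a disjoint union of $n$ spheres. On $\mathcal T$, the quantity $\nu=\sqrt{\mu+\|z\|^2/D}$ is constant. For $g\in C(\mathcal T)$, write $\overline g=\frac1n\sum_jg(z_j^0)$.

Fix neurons $\sigma_a(z)=\sigma(\langle w_a,z\rangle)$ for $a\le r$, and let $g=\sum_at_a\sigma_a$. Take $W_1$ with rows $w_a$ and $W_2=s\,e\,t^\top$. On $\mathcal T$,

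$$\tilde z=\frac{z+s\,g(z)e}{\sqrt{\nu^2+s^2g(z)^2/D}} .$$

Use one head coordinate, with query vector $\nu p_0$, key vector $\lambda\nu e/s$ and value vector $\nu e/s$. As $s\to0$, the output at position $n$ converges uniformly to

$$\frac{\overline{g\exp(\lambda g)}}{\overline{\exp(\lambda g)}}=\frac{\partial}{\partial\lambda}\log\overline{\exp(\lambda g)} .$$

Integrating over $\lambda\in[0,1]$ shows that $\Lambda(t)=\log\overline{\exp(\sum_at_a\sigma_a)}$ lies in $\mathcal H_r$ for every $t\in\mathbb R^r$.

**Cumulants.** Derivatives of $\Lambda$ are uniform limits of finite differences. Hence, for $q\le r$, the space $\mathcal H_r$ contains

$$\partial_{t_1}\cdots\partial_{t_q}\Lambda(0)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\overline{\prod_{a\in B}\sigma_a}, \tag{4}$$

where $\pi$ ranges over the partitions of $\{1,\dots,q\}$.

We show by induction on $q\le r$ that $\overline{g_1}\cdots\overline{g_q}\in\mathcal H_r$ for all $g_a\in C(\mathcal T)$. Every partition in (4) except the finest has fewer than $q$ parts, so its term lies in $\mathcal H_r$ by induction. Therefore $\overline{\sigma_1}\cdots\overline{\sigma_q}\in\mathcal H_r$.

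For continuous non-polynomial $\sigma$, the functions $\sigma(\langle w,z\rangle+b)$ have dense span on every compact set (Leshno et al., 1993). On $\mathcal T$ the bias can be absorbed into $w$, because $\langle p_0,z\rangle=1$. Multilinearity now completes the induction.

Finally, take each $g_a$ supported on the sphere of one position $i_a$. This gives every product of continuous functions of $x_{i_1},\dots,x_{i_q}$, and these products have dense span in $\mathcal B_r$. □

The inclusion $\mathcal B_r\subseteq\mathcal H_r$ does not use analyticity, so it also holds for ReLU.

## B PROOF OF THEOREM 4

Fix $m$. Call a power series $Z(\tau)=Z_0+\sum_{j\ge1}\tau^jZ^{(j)}(X)$ *admissible* if every coordinate of $Z^{(j)}$ lies in $\mathcal A_{j(m+3)-1}$.

**Lemma 12.** *If $Z$ and $Z'$ are admissible and $F$ has key dimension at most $m$, then $Z+\tau F(Z')$ is admissible. Consequently, for a network of such blocks on the orientation task, $\kappa(\theta)\ge\lfloor d/(m+3)\rfloor+1$.*

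*Proof.* Expand $F$ around $Z_0$. The coefficient of $\tau^j$ in $\tau F(Z')$ is a finite sum of products. Each product consists of a derivative of $F$ of some order $q$ and one coordinate from each of $Z'^{(j_1)},\dots,Z'^{(j_q)}$, where $j_1+\dots+j_q=j-1$. By Lemmas 9 and 11, it lies in the space $\mathcal A$ with index

$$(m+2+q)+\sum_{a=1}^q\big(j_a(m+3)-1\big)=j(m+3)-1 .$$

By induction on the layer, $Z_L$ is admissible as a series in $\gamma$. Lemma 9(iii) then shows that the $j$-th coefficient of $\Gamma_\theta$ vanishes whenever $j(m+3)\le d$. The constant coefficient vanishes because $\langle e,z_n^0\rangle=0$. □

*Proof of Theorem 4.* The lower bound is Lemma 12 with $m=2r+1$. The coefficient of $\gamma^{J+1}$ in $\Gamma_\theta$ is real analytic in $\theta$. For the upper bound, it is therefore enough to find one $\theta$ at which this coefficient is nonzero.

**Choosing heads.** Expand the determinant and use invariance under permutations of coordinates. This gives

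$$\mathbb E\Big[y\prod_{i\le d}(x_i)_i\Big]=\frac{\mathbb E|\det(x_1,\dots,x_d)|}{d!}>0 .$$

The product splits into $J$ factors from $\mathcal H_r$. For $r\ge1$, this follows from Theorem 1. For $r=0$, take query $\nu p_0$, key $\lambda\nu p_i$ and value $\nu Ew$. The head converges to $\langle w,x_i\rangle$ as $\lambda\to\infty$, since $\langle p_i,p_j\rangle$ is maximized only at $j=i$.

By continuity and multilinearity, there are scalar heads $h_1,\dots,h_J$ with $\mathbb E[y\,h_1\cdots h_J]\ne0$. Hence the polynomial $t\mapsto\mathbb E[y(\sum_at_ah_a)^J]$ is not identically zero. Fix $h=\sum_at_ah_a$ with $\mathbb E[yh^J]\ne0$, and fix $b$ with $\sigma^{(J)}(b)\ne0$.

**Combining them.** For $a\le J$, let the $a$-th attention block output $s\,t_ah_a\,e$. Give the FFN after the $J$-th attention block $W_2=0$ and one active neuron, with input weight $\nu(bp_0+e/s)$ and output weight $e$. Set all other output matrices to zero.

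As $s\to0$, we have $\langle e,z_{L,n}\rangle\to\gamma\,\sigma(b+\gamma h(X))$, uniformly in $X$ and in $\gamma$ in a small complex disc. The Taylor coefficients therefore converge. The coefficient of $\gamma^{J+1}$ in $\Gamma_\theta$ tends to $\sigma^{(J)}(b)\,\mathbb E[yh^J]/J!\ne0$. □

## C ESTIMATES UNIFORM IN DEPTH

This appendix uses only analyticity, independence, compact support and $\mathbb EF_l(Z;\theta_l^0)=0$. In Section 3, the last property follows from sign symmetry.

Let $\mathcal K_s\subset\mathbb C^{nD}$ be the open $s$-neighborhood of the compact set $Z_0(\mathcal X)$. Choose $\rho\in(0,1]$ so that every block type extends holomorphically, with bounded derivatives of orders zero to two, to all $Z\in\mathcal K_{4\rho}$ and all complex weights within $2\rho$ of the support of its initialization.

**Lemma 13.** *Let $G_0,\dots,G_{L-1}$ be holomorphic on $\mathcal K_{3\rho}$, and put $S_{i,j}=\sum_{i\le l<j}G_l$. Suppose that for all $i<j$,*

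$$\sup_{\mathcal K_{3\rho}}\|S_{i,j}\|\le a\sqrt{\frac{j-i}L}+b\,\frac{j-i}L, \tag{5}$$

*and that $a\ell+b\le\rho/5$. Then every trajectory $Z_{l+1}=Z_l+G_l(Z_l)$, started at any layer $s$ from a point $Z_s\in\mathcal K_\rho$, satisfies $\|Z_t-Z_s\|\le4(a+b)$ for all $t\ge s$.*

*Proof.* We argue by induction on $t$. We may assume that $Z_s,\dots,Z_{t-1}$ lie in the ball of radius $\rho$ around $Z_s$. By Cauchy's estimate, the Lipschitz constant of $S_{i,j}$ on this ball is at most $1/\rho$ times the right side of (5).

For $s\le i<j\le t$, let $\Delta_{i,j}=Z_j-Z_i-S_{i,j}(Z_i)$. Then $\Delta_{i,i+1}=0$, and for $i<w<j$,

$$\Delta_{i,j}=\Delta_{i,w}+\Delta_{w,j}+S_{w,j}(Z_w)-S_{w,j}(Z_i).$$

For $0\le q\le\lceil\log_2L\rceil$, put

$$h_q=2^q/L\le2,\qquad \omega_q=a\sqrt{h_q}+bh_q,\qquad M_q=\max_{j-i\le2^q}\|\Delta_{i,j}\|.$$

Splitting an interval in half gives $M_{q+1}\le2M_q+\omega_q(\omega_q+M_q)/\rho$, with $M_0=0$. If $M_p\le\omega_p$ for all $p<q$, then

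$$M_q\le\frac1\rho\sum_{p<q}2^{q-p}\omega_p^2\le\frac2\rho\big(a^2q\,h_q+b^2h_q^2\big)\le\omega_q .$$

The last step uses $aq\le\rho/5$, $b\le\rho/5$ and $h_q\le2$. Taking the largest $q$ gives $\|Z_t-Z_s\|\le2\omega_q\le4(a+b)<\rho$, which closes the induction. □

**Lemma 14.** *There is an event $\mathcal E$ of probability at least $1-1/L$ on which $G_l=\gamma F_l(\cdot\,;\theta_l)$ satisfies (5) in each of the following cases, where $\theta$ may be complex.*

*(i) If $\|\theta-\theta^0\|\le\rho$, then (5) holds with coefficients $(C\varepsilon/\ell,\ 0)$.*

*(ii) If $\max_l\|\theta_l-\theta_l^0\|\le b/(\gamma L)$ with $b\le\rho$, then (5) holds with coefficients $(C\varepsilon/\ell,\ Cb)$.*

*Proof.* The vectors $F_l(Z;\theta_l^0)$ are independent and bounded. They are centered for complex $Z$ too, by the identity theorem. Take a $(\rho/L)$-net of $\mathcal K_{3\rho}$ of size at most $(CL)^{2nD}$. Apply Hoeffding's inequality to each real coordinate, with a union bound over the net and over the at most $L^2$ intervals. Moving to the nearest net point changes an interval sum by at most $C$. Thus, with probability at least $1-1/L$,

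$$\sup_{\mathcal K_{3\rho}}\Big\|\sum_{i\le l<j}F_l(\cdot\,;\theta_l^0)\Big\|\le C\sqrt{(j-i)\ell}\qquad\text{for all }i<j .$$

Since $\gamma L\ge1$, every block is within $\rho$ of its initialization in both cases. Replacing $\theta^0$ by $\theta$ therefore adds at most $C\sum_{i\le l<j}\|\theta_l-\theta_l^0\|$. This is at most $C\sqrt{j-i}$ in case (i), and at most $Cb(j-i)/(\gamma L)$ in case (ii). Multiplying by $\gamma$ gives the claim. □

## D PROOFS OF THE LOWER BOUNDS

Theorem 3 is the case $m=2r+1$ of Theorem 7(a). We work on $\mathcal E$, with $L$ large.

*Proof of Theorem 7(a).* **Flatness.** Let $\theta$ be complex with $\|\theta-\theta^0\|\le\rho$. Replace $\gamma$ by $\tau\gamma$, where $\tau\in\mathbb C$ and $|\tau|\le c/\varepsilon$. By Lemmas 13 and 14(i), the stream stays within distance $\rho\le1$ of $Z_0$. Hence $\Gamma_\theta(\tau\gamma)$ is holomorphic in $(\theta,\tau)$ and bounded by one.

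By Lemma 12, this function vanishes to order at least $k$ at $\tau=0$ when $\theta$ is real. The identity theorem extends this to complex $\theta$. Schwarz's lemma in $\tau$ now gives $|\Gamma_\theta(\gamma)|\le C\varepsilon^k$.

We have $\mathbb E[yf_\theta]=\beta(\Gamma_\theta(\gamma)-\Gamma_{\theta^0}(\gamma))$. Apply Schwarz's lemma again, along complex lines through $\theta^0$. For real $\theta$ in the ball, we obtain

$$1-R(\theta)\le2\,\mathbb E[yf_\theta]\le C\beta\varepsilon^k\|\theta-\theta^0\|. \tag{6}$$

**Escape time.** Let $\Delta(t)=\|\theta(t)-\theta^0\|$. By Cauchy–Schwarz and (2),

$$\Delta(t)^2\le t\int_0^t\|\dot\theta\|^2=\frac{t\,\big(1-R(\theta(t))\big)}{\beta^2\gamma^2L}. \tag{7}$$

While $\Delta\le\rho$, (6) and (7) imply $\Delta(t)\le Ct\varepsilon^k/(\beta\gamma^2L)$. For $t\le c\gamma^2L\varepsilon^{-k}$, this is at most $Cc/\beta$. If $c$ is small enough, the flow stays inside the ball throughout this period, and (6) gives $1-R\le\varepsilon^k$. □

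*Proof of Theorem 7(b).* Let $\theta[\tau]$ be $\theta$ with every $W_2$ multiplied by $\tau$. With these weights and multiplier $\tau\gamma$, each layer has the form

$$Z\mapsto Z+\tau\gamma F^{\rm std}\big(Z+\tau B(Z)\big),$$

where $F^{\rm std}$ is a standard block and $B$ is tokenwise. Both have key dimension at most one. Applying Lemma 12 twice per layer shows that $\Gamma_{\theta[\tau]}(\tau\gamma)$ vanishes to order at least $k_0$ at $\tau=0$.

Since $W_2$ starts at zero, $\|\theta-\theta^0\|\le\rho\varepsilon$ implies $\|\theta[\tau]-\theta^0\|\le\rho$ for $|\tau|\le1/\varepsilon$. The same two applications of Schwarz's lemma give

$$1-R(\theta)\le C\beta\varepsilon^{k_0-1}\|\theta-\theta^0\|$$

on the ball of radius $\rho\varepsilon$. By (7), $\Delta(t)\le Cc\,\varepsilon/\beta$ for $t\le c\gamma^2L\varepsilon^{2-k_0}$. Choosing $c$ small finishes the proof as before. □

*Proof of Theorem 8(b).* After $N$ bounded steps, $\max_l\|\theta_l-\theta_l^0\|\le N\varepsilon/(\gamma L)$. If $(1+N)\varepsilon$ exceeds a small constant, the claim already holds.

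Otherwise, apply Lemmas 13 and 14(ii) with $b=N\varepsilon$ on the disc $|\tau|\le c/((1+N)\varepsilon)$. Schwarz's lemma in $\tau$ gives

$$1-R(\theta)\le C\beta\big((1+N)\varepsilon\big)^k=C(1+N)^k\varepsilon^{k-1}.$$

Risk $1/2$ therefore requires $1+N\ge c\,\varepsilon^{-(1-1/k)}$. □

## E PROOFS OF THE UPPER BOUNDS

We again work on $\mathcal E$, with $L$ large. Introduce the coordinates $u=\beta\gamma L(\theta-\theta^0)$, with

$$\langle u,v\rangle_*=\frac1L\sum_l\langle u_l,v_l\rangle,\qquad |u|_\infty=\max_l\|u_l\|.$$

Gradients $\nabla_*$ are taken for this inner product. Then (2) becomes $\dot u=-\nabla_*R$. Define the features

$$\phi_l(X)=\nabla_{\theta_l}\big\langle e,F_l(Z_0(X);\theta_l^0)_n\big\rangle .$$

**Lemma 15.** *If $|u|_\infty\le U$ and $\varepsilon+U/\beta\le c$, then for all $X$,*

$$|\nabla_*f_u(X)-\phi(X)|_\infty\le\zeta:=C(\varepsilon+U/\beta).$$

*In particular, $|\nabla_*f_u|_\infty\le C_1$ and $|f_u|\le C_1|u|_\infty$ for a constant $C_1\ge1$ independent of $U$.*

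*Proof.* Apply Lemmas 13 and 14(ii) with $b=U/\beta$. Every $Z_l$ is within $C(\varepsilon+b)\le\rho/2$ of $Z_0$. The map $\Phi_{l+1}$ from layer $l+1$ to layer $L$ is within $C(\varepsilon+b)$ of the identity on $\mathcal K_\rho$. Cauchy's estimate gives $D\Phi_{l+1}(Z_{l+1})=I+O(\varepsilon+b)$. Now use

$$\partial_{\theta_l}Z_L=\gamma\,D\Phi_{l+1}(Z_{l+1})\,\partial_\theta F_l(Z_l;\theta_l)$$

and the bound on the second derivatives of $F_l$. The bound on $f_u$ follows by integrating from $u=0$. □

**Lemma 16.** *Let $\phi(\cdot\,;\vartheta)$ be the feature of an attention block with initial weights $\vartheta$. The functions $g_v=\mathbb E_\vartheta\langle v(\vartheta),\phi(\cdot\,;\vartheta)\rangle$, with $v$ bounded and measurable, form a linear space whose closure in $L^2(P_X)$ contains $\mathcal B_r$.*

*Proof.* Let $g\in L^2(P_X)$ be orthogonal to all $g_v$. Then $\mathbb E_X[g\,\phi(X;\vartheta)]=0$ for almost every $\vartheta$.

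The component of $\phi$ belonging to $W_O^1$ is $e\,o(X)^\top$, where $o$ is the output of the first head at position $n$ before its output matrix. Thus $\mathbb E_X[g\,o]$ vanishes on a set of non-output weights of positive Lebesgue measure. It is real analytic in these weights, so it vanishes identically. Hence $g\perp\mathcal H_r$, and Theorem 1 gives $g\perp\mathcal B_r$. □

*Proof of Theorem 2(a).* **Comparator.** By Lemma 16, choose $v$ with $\mathbb E(g_v-y)^2\le R_r^*+\delta/4$. Set $u_l^*=2v(\theta_l^0)$ for attention blocks and $u_l^*=0$ otherwise. Then $|u^*|_\infty\le M$ for some $M\ge1$ independent of $L$.

The function $g^*=\langle u^*,\phi\rangle_*$ is an average of $L/2$ independent bounded functions with mean $g_v$. Hence $\mathbb E_{\theta^0}\|g^*-g_v\|_{L^2}^2\le C/L$. By Markov's inequality, with probability at least $1-C/L$,

$$\mathbb E(g^*-y)^2\le R_r^*+\delta/2 .$$

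Let $U\ge M$ and $|u|_\infty\le U$. Lemma 15 gives $|f_u-\langle\phi,u\rangle_*|\le\zeta U$, and therefore

$$\big|\langle\nabla_*f_u,u-u^*\rangle_*-(f_u-g^*)\big|\le3\zeta U .$$

Since $2(f-y)(f-g^*)\ge(f-y)^2-(g^*-y)^2$, it follows that

$$\langle\nabla_*R(u),u-u^*\rangle_*\ge R(u)-R_r^*-\delta/2-6\zeta U\sqrt{R(u)} . \tag{8}$$

**Dynamics.** Set $T=2M^2/\delta$ and $U=\max(M,2C_1T)$. Choose $\beta_0$ and $L_0$ so that Lemma 15 applies and $6\zeta U\le\delta/4$.

Along the flow, $R\le1$, so $|\dot u|_\infty\le2C_1$ as long as $|u|_\infty\le U$. Thus $|u(t)|_\infty\le U$ for all $t\le T$. The left side of (8) equals $-\frac{d}{dt}\frac12\|u-u^*\|_*^2$. Integrating, and using that $R$ is nonincreasing, we get

$$R(u(T))\le R_r^*+\frac\delta2+\frac{M^2}{2T}+6\zeta U\le R_r^*+\delta .\qquad\square$$

*Proof of Theorem 2(b).* The label correlates with some element of $\mathcal B_r$. By Lemma 16,

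$$\lambda:=\mathbb E_\vartheta\big\|\mathbb E[y\,\phi(X;\vartheta)]\big\|^2>0 .$$

Put $w_l=2\,\mathbb E[y\phi_l]$. The attention blocks alone give $\mathbb E\|w\|_*^2\ge2\lambda$. By Chebyshev's inequality, $\|w\|_*^2\ge\lambda$ with probability at least $1-C/L$.

Let $t_0\le1$ be a small constant. For $t\le t_0$, we have $|u|_\infty\le2C_1t_0$, so Lemma 15 applies for every $\beta\ge1$. It gives $|\dot u-w|_\infty\le C(\varepsilon+t_0)$. For small $t_0$ and large $L$, it follows that $-\dot R=\|\dot u\|_*^2\ge\lambda/4$ on $[0,t_0]$. Take $c=\lambda t_0/4$. □

*Proof of Theorem 8(a).* Keep $u^*$, $M$ and $T$ as above. Put $\eta=T/N$ and $U=\max(M,\exp(2C_1^2T))$. With independent samples $(X_t,y_t)$, run

$$u^{t+1}=u^t-2\eta\big(f_{u^t}(X_t)-y_t\big)\nabla_*f_{u^t}(X_t).$$

By Lemma 15, each step multiplies $1+C_1|u^t|_\infty$ by at most $1+2\eta C_1^2$. Hence $|u^t|_\infty\le U$ and $|f_{u^t}-y|\le U$ for all $t\le N$. Each step has $|\cdot|_\infty$-norm at most $2\eta C_1U$. This is at most one for large $N$, so the steps are bounded.

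Expand $\|u^{t+1}-u^*\|_*^2$, take expectations, apply (8) and sum over $t$. This gives

$$\frac1N\sum_{t<N}\mathbb ER(u^t)\le R_r^*+\frac\delta2+\frac{M^2}{2T}+6\zeta U^2+2\eta C_1^2U^2 .$$

Choose $N$ so that the last term is at most $\delta/8$. Since $\beta=1/\varepsilon$, we have $\zeta\to0$ as $L\to\infty$, so $6\zeta U^2\le\delta/8$ for $L\ge L_0$. □

## F LIMITATIONS AND FUTURE DIRECTIONS

First, the training results are asymptotic in depth at fixed width. Their constants are not explicit and may grow rapidly with $d$, $n$ and $r$. Theorem 2(a) operates close to the kernel regime; for an arbitrary readout scale, we prove only a constant decrease in risk. Theorem 4 determines the order of the plateau, but we do not prove a matching upper bound on the escape time for $r<d$.

Second, the lower bounds rely on the symmetry of the task and on an initialization close to the identity. They do not cover $\alpha=1/2$, nonlinear or general learned embeddings, or finite vocabularies. They become vacuous when the number of rotary coordinates is comparable to $d$. Gradient noise is treated only under the scaling of Theorem 8, and the training theorems exclude ReLU and hard expert routing. Whether the same mechanism accounts for the gains observed in language-model pretraining remains an empirical question.
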